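# Balanced minibatches for Stochastic Gradient Langevin Dynamics: the critical batch size is 1 + d/2

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ observations, a fixed batch size $p$ and a step size of order $1/N$, Stochastic Gradient Langevin Dynamics (SGLD) stays at a distance of order one from the posterior. The usual remedy is to add control variates, as in SGLD Fixed Point (SGLDFP). We ask whether it is enough to choose which observations share a minibatch, leaving the recursion unchanged and using every observation equally often. In dimension $d\ge2$, under regularity and mixability conditions on the score, we prove that the smallest achievable variance of the stochastic gradient at the mode is $N^{-2(p-1)/d+o(1)}$. It follows that SGLD can be made asymptotically equivalent to SGLDFP if and only if $p>1+d/2$. When $p<1+d/2$, no ordering of the data, even an adaptive one, keeps SGLD at the scale of the posterior. The threshold holds for Bayesian linear regression with Gaussian covariates. For penalized logistic regression with Gaussian covariates, mixability fails and no fixed batch size is enough.

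## 1 Introduction

Langevin Monte Carlo (LMC) evaluates the gradient of all $N$ terms of the log-likelihood at each step. SGLD [23] evaluates only $p$ of them. Whether this saves computation depends on the error caused by subsampling, a question studied in [14, 15].

Brosse, Durmus and Moulines [4] considered the step size $\gamma=\eta/N$. They showed that the invariant law of SGLD is then close to that of stochastic gradient descent. In linear regression it remains at Wasserstein distance $\Omega(1)$ from a posterior of width $N^{-1/2}$. The cause is the additive part of the gradient noise, that is, its value at the mode. The control variates of SGLDFP [1, 15] cancel this part and reduce the error to $O(\sqrt{\eta/N})$. Without control variates, the remedies listed in [4] have a cost proportional to $N$.

That analysis draws the minibatches uniformly. Unbiasedness requires much less: each observation must be selected with the same frequency. Moreover, the additive noise is an average of $p$ vectors taken from a family of $N$ vectors whose sum is zero. One can therefore try to group the observations so that the noise cancels within each batch. For SGLD to behave like SGLDFP, the variance that remains must be $o(1/N)$, with $p$ fixed.

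Many distributions on minibatches have been proposed, including stratified [25], antithetic [12] and determinantal ones [2, 18]. Balanced samples are also classical in survey theory [7]. The antithetic pairs of Liu and Xu [12] are the closest to our idea. The available rates, such as $p^{-1-1/d'}$ for data of dimension $d'$ in [2], improve the dependence on $p$ and give no decay in $N$ at fixed $p$. Other methods change the weights of the observations [5, 16] or the order of the batches [13].

Finding the best distribution is a multi-marginal transport problem with repulsive harmonic cost [8], posed for an empirical measure. Its population value is zero exactly when the law of the score is completely mixable [22]. Transporting a population solution to the sample bounds the empirical value by a squared Wasserstein distance. That bound is at best of order $N^{-2/d}$ for every $p$ (see [9]), so it is never $o(1/N)$.

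We show that the optimal variance is $N^{-2(p-1)/d+o(1)}$. The exponent is suggested by a count familiar from random number partitioning [10, 20]. An observation belongs to about $N^{p-1}$ batches, so the smallest of their sums should have norm $N^{-(p-1)/d}$. The difficulty is to use only such exceptional batches while giving all observations exactly the same frequency. We do this with a fractional version of the absorbing method [17].

Section 3.1 gives the optimal variance. Section 3.2 derives the threshold for SGLD and a lower bound for adaptive orderings. Section 4 treats examples, and the proofs are in the appendices.

## 2 Preliminaries

Let $d\ge2$ and let $z_1,z_2,\dots$ be i.i.d. observations. The posterior on $\mathbb R^d$ is $\pi\propto e^{-U}$, where $U=U_0+\sum_{i=1}^N\ell(\cdot,z_i)$. We write $\theta^\star$ for its mode and set
$$G_i=\nabla\ell(\cdot,z_i)+N^{-1}\nabla U_0,\qquad g_i=G_i(\theta^\star),\qquad\text{so that}\quad\sum_{i=1}^Ng_i=0 .$$

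A *batch* $S$ is a multiset of $p$ indices. For any family $(u_i)$ we write $u(S)=\sum_{i\in S}u_i$, and we put $G_S=p^{-1}\sum_{i\in S}G_i$. With step size $\gamma=\eta/N$ and i.i.d. standard Gaussian vectors $Z_k$, SGLD and SGLDFP are
$$\theta_{k+1}=\theta_k-\eta\,G_{S_{k+1}}(\theta_k)+\sqrt{2\eta/N}\,Z_{k+1},\tag{1}$$
$$\theta_{k+1}=\theta_k-\eta\,\{G_{S_{k+1}}(\theta_k)-G_{S_{k+1}}(\theta^\star)\}+\sqrt{2\eta/N}\,Z_{k+1}.\tag{2}$$

A *design* is a law $Q$ on batches, possibly depending on the data, under which each index has expected multiplicity $p/N$. This is exactly the condition for $G_S$ to be unbiased whatever the functions $G_i$. Except in Theorem 6, the batches are i.i.d. with law $Q$ and independent of $(Z_k)$. Define
$$V(Q)=\mathbb E_Q|g(S)/p|^2,\qquad V_N^\star(p)=\min_QV(Q).$$
This is a linear program with $N$ equality constraints, so some optimal design uses at most $N$ batches.

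**H1.** The functions $U_0$ and $\ell(\cdot,z)$ are $C^2$. The Hessian of $U_0$ is bounded and Lipschitz. The Hessian of $\ell(\cdot,z)$ is bounded by $\lambda(z)$ and is $\lambda(z)$-Lipschitz, with $\mathbb E\lambda(z_1)^4<\infty$. For some $\theta_\infty$, the law $\mu$ of the score $\nabla\ell(\theta_\infty,z_1)$ is centered and has a finite second moment.

**H2.** There is $m>0$ such that, almost surely for large $N$, $U$ is $mN$-strongly convex.

**H3.** For $\theta$ near $\theta_\infty$, the vector $\nabla\ell(\theta,z_1)$ has a density $\rho_\theta$. The map $(\theta,y)\mapsto\rho_\theta(y)$ is lower semicontinuous, and $\rho_\theta(y)\le C(1+|y|^{1-d})$.

We write $\rho=\rho_{\theta_\infty}$. The singularity allowed in H3 occurs in linear regression.

The law $\mu$ is *$p$-mixable* if there are random vectors $Y_1,\dots,Y_p$, each with law $\mu$, such that $Y_1+\dots+Y_p=0$. For a convex body $K$ with $0$ in its interior, let $\sigma_K$ be the uniform probability on $\{y\in K^p:\sum_jy_j=0\}$. We say that $\mu$ is *$p$-mixable with reserve $K$* if the law of $(Y_1,\dots,Y_p)$ can be chosen to dominate a positive multiple of $\sigma_K$.

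**H4.** We have $p\ge3$, and one of the following holds.

- **(a)** For $\theta$ near $\theta_\infty$, $\rho_\theta$ is supported in a fixed compact set $K'$. There is a convex body $K$ such that $\rho>0$ on $K$, $-K'\subset(p-1)\operatorname{int}K$, and $\mu$ is $p$-mixable with reserve $K$.
- **(b)** The density $\rho$ is positive everywhere. For some norm $\|\cdot\|_*$ and some $\alpha\ge1$, $-\log\rho_\theta(y)/\|y\|_*^\alpha\to1$ as $\theta\to\theta_\infty$ and $|y|\to\infty$. The law $\mu$ is $p$-mixable with reserve $K$ for every centered ball $K$ of this norm.

If $p=3$ and $d\ge5$, we also require the densities $\rho_\theta$ to be uniformly bounded.

Assumption H4 is used only for upper bounds, and Section 4 gives simple criteria for it. Throughout, $p$ and $d$ are fixed, and $c,C$ denote positive constants independent of $N$, $\eta$ and $Q$.

## 3 Results

### 3.1 Variance of the optimal design

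There are two obstructions to balancing. One comes from the number of available batches, and the other from the shape of $\mu$.

**Theorem 1.** *Assume H1 and H2, and let $p\ge1$.*

*i) Under H3, there is $c>0$ such that, almost surely for large $N$, every design satisfies*
$$Q\big(|g(S)|\ge cN^{-(p-1)/d}\big)\ge1/2 .$$

*ii) If $\mu$ is not $p$-mixable, then $\liminf_NV_N^\star(p)>0$ almost surely.*

*Proof.* See Appendix A.2. ∎

Our main result shows that the exponent in the first bound is attained.

**Theorem 2.** *Assume H1–H4. Almost surely,*
$$V_N^\star(p)=N^{-2(p-1)/d+o(1)} .$$
*Under H4(a), almost surely for large $N$,*
$$c\le N^{2(p-1)/d}\,V_N^\star(p)\le(\log N)^C .$$
*The upper bounds are achieved by designs whose batches have no repeated index.*

*Proof.* See Appendices A.3–A.5. ∎

### 3.2 Wasserstein distances under a design

Let $W_2$ denote the Wasserstein distance of order 2. All laws in this section are conditional on the data. Set $\Lambda^2=1+\mathbb E\lambda(z_1)^2$ and $\eta_0=m/(2\Lambda^2)$. The next lemma and the upper bounds that follow use the synchronous couplings of [4].

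**Lemma 3.** *Assume H1 and H2. Almost surely for large $N$, for every design $Q$ and every $\eta\le\eta_0$, the kernels of (1) and (2) contract $W_2^2$ by the factor $1-\eta m$. They have unique invariant laws $\pi^Q_{\rm SGLD}$ and $\pi^Q_{\rm FP}$ with finite second moment.*

**Theorem 4.** *In the setting of Lemma 3, let $W=W_2(\pi^Q_{\rm SGLD},\pi^Q_{\rm FP})$. Then:*

*i) $W^2\le C\eta V(Q)$ and $\eta^2V(Q)\le C(W^2+WN^{-1/2}+N^{-2})$.*

*ii) The distance to the posterior satisfies*
$$c\sqrt{\eta V(Q)}-CN^{-1/2}\le W_2(\pi^Q_{\rm SGLD},\pi)\le C\sqrt\eta\,\big(\sqrt{V(Q)}+N^{-1/2}\big).$$

*Proof.* Both statements are proved in Appendix B.1. ∎

Substituting Theorems 1 and 2 in these bounds gives the threshold.

**Corollary 5.** *Assume H1–H3 and fix $\eta\in(0,\eta_0]$. The following hold almost surely.*

*i) If $p>1+d/2$ and H4 holds, then optimal designs satisfy*
$$\sqrt N\,W_2(\pi^Q_{\rm SGLD},\pi^Q_{\rm FP})\to0,\qquad\limsup_N\sqrt N\,W_2(\pi^Q_{\rm SGLD},\pi)\le C\sqrt\eta .$$

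*ii) If $p\le1+d/2$, then $\liminf_N\sqrt N\,\inf_QW_2(\pi^Q_{\rm SGLD},\pi^Q_{\rm FP})>0$.*

*iii) If $p<1+d/2$, then $\inf_QW_2(\pi^Q_{\rm SGLD},\pi)\ge c\sqrt\eta\,N^{-(p-1)/d}$ for large $N$. Under H4, this infimum equals $N^{-(p-1)/d+o(1)}$.*

Below the threshold, the same bounds determine how much the step size must be reduced. Assume H1–H4 and take $\gamma=N^{-\beta}$ with $\beta>1$. Then
$$\sqrt N\,\inf_QW_2(\pi^Q_{\rm SGLD},\pi)\longrightarrow\begin{cases}0&\text{if }\beta>2-2(p-1)/d,\\ \infty&\text{if }\beta<2-2(p-1)/d.\end{cases}$$
For uniform batches of fixed size the critical exponent is $2$, in agreement with [4]. Balancing thus lowers the relaxation time $1/\eta$ of an accurate chain from $N^{1+o(1)}$ to $N^{(1-2(p-1)/d)_++o(1)}$.

One might hope to do better by letting successive batches compensate for each other, as in [13]. This does not lower the threshold.

**Theorem 6.** *Assume H1–H3. Almost surely for large $N$, the following holds for all $\eta\le\eta_0$ and $n\ge1$. Let $(\theta_k)$ satisfy (1) with arbitrary random batches $S_1,\dots,S_n$, which may depend on the data, the iterates and the Gaussian noise. If each index has expected total multiplicity $np/N$, then*
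$$\max_{0\le k\le n}W_2(\operatorname{Law}(\theta_k),\pi)\ge c\,\eta\,N^{-(p-1)/d}-CN^{-1/2}.$$

*Proof.* See Appendix B.2. ∎

These results concern what the recursion (1) can achieve. Computing an optimal design requires the mode and a linear program with $O(N^p)$ variables, which costs more than preparing control variates. We do not know whether the rate of Theorem 2 can be attained by a partition of the data into disjoint batches. At $p=1+d/2$, we also leave open whether $V_N^\star(p)$ is exactly of order $1/N$.

## 4 Examples

**Criteria for mixability.**

**Proposition 7.** *Assume H1 and H3, and let $p\ge3$. The law $\mu$ is $p$-mixable with reserve $K$ in each of the following cases.*

*i) $\mu$ and $K$ are centrally symmetric, $\rho>0$ on $K$, and $p$ is even.*

*ii) $\mu$ is rotation invariant for some Euclidean norm, and $K$ is a centered ball of that norm on which $\rho>0$.*

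*iii) $\mu$ has bounded support, $K$ is a centered cube on which $\rho>0$, and $p$ is large enough.*

*Proof.* See Appendix C.1. ∎

By iii), Theorem 2 holds for all large $p$ in every model satisfying H1–H3 whose scores are bounded near $\theta_\infty$ and for which $\rho(0)>0$.

**Bayesian linear regression.** This is the model in which [4] proves that SGLD fails. Let the covariates be $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let the responses be linear in the covariates, with independent $\mathcal N(0,\sigma^2)$ noise, and take a Gaussian prior.

**Proposition 8.** *This model satisfies H1–H3. It satisfies H4 for all $p\ge4$, and for $p=3$ when $d\le4$.*

*Proof.* See Appendix C.2. ∎

Every $p>1+d/2$ is covered. Hence, for every $d\ge2$, the smallest batch size for which some design makes SGLD asymptotically equivalent to SGLDFP is exactly $\lfloor d/2\rfloor+2$.

**Bayesian logistic regression.** Take Gaussian covariates and labels $\pm1$ from a logistic model with nonzero parameter. Let $z$ be the product of the label and the covariate, and let
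$$\ell(\theta,z)=\log(1+e^{-z\cdot\theta})+\kappa|\theta|^2/2,\qquad\kappa>0 .$$
With a Gaussian prior, H1 and H2 hold, and $\theta_\infty\ne0$ because $\mathbb Ez\neq0$. Writing $t=z\cdot\theta_\infty$, we have
$$\theta_\infty\cdot\nabla\ell(\theta_\infty,z)=\kappa|\theta_\infty|^2-t/(1+e^t).$$
This variable is bounded below and unbounded above, so $p$ copies of it cannot sum to zero. By Theorems 1 and 4, for any fixed $p$ and $\eta\le\eta_0$, SGLD stays at distance $\Omega(1)$ from the posterior under every design.

## A Proofs of Section 3.1

### A.1 Reduction to independent vectors

The vectors $g_i$ are dependent through $\theta^\star$. We remove this dependence with a grid.

By H2, $|\theta^\star-\theta_\infty|\le|\nabla U(\theta_\infty)|/(mN)$. By the law of the iterated logarithm, this is $o(N^{-1/3})$ almost surely. By H1, $\max_{i\le N}\lambda(z_i)=o(N^{1/4})$ almost surely.

Take a grid of mesh $N^{-p-1}$ in $\{(\theta,s):|\theta-\theta_\infty|\le N^{-1/3},\ |s|\le N^{-1/3}\}$. It has polynomially many points. At each grid point, the vectors
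$$x_i=\nabla\ell(\theta,z_i)+s$$
are i.i.d. with density $\rho_N=\rho_\theta(\cdot-s)$. Almost surely for large $N$, the grid point nearest to $(\theta^\star,\nabla U_0(\theta^\star)/N)$ satisfies
$$\max_i|x_i-g_i|\le N^{-p},\qquad\Big|\sum_ix_i\Big|\le N^{1-p},\qquad\max_i|x_i-\nabla\ell(\theta_\infty,z_i)|=o(1).\tag{3}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$, uniformly over the grid. Polynomially many events with such uniform bounds hold simultaneously w.o.p. By Borel–Cantelli, it is therefore enough to prove statements w.o.p. at a fixed grid point. The $o(1)$ terms in these statements are deterministic.

Set $L=(\log N)^2$. By Bernstein's inequality, a sum of independent variables in $[0,B]$ is w.o.p. at most twice its mean plus $CBL$.

### A.2 Proof of Theorem 1

*Proof of i).* Choose $r>0$ with $\mu(|y|\le2r)<1/4$. For large $N$, $\rho_N\le C$ on $\{|y|\ge r\}$. Let $t=c'N^{-(p-1)/d}$. Call a pair $(i,S)$ *good* if $i\in S$, $|x_i|\ge r$ and $|x(S)|\le t$.

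Let $k=\lfloor N/(8p)\rfloor$. We count sequences of good pairs $(i_1,S_1),\dots,(i_k,S_k)$ such that $i_j\notin S_1\cup\dots\cup S_{j-1}$ for all $j$. Integrating over $x_{i_k}$, then $x_{i_{k-1}}$, and so on, shows that a given sequence is good with probability at most $(Ct^d)^k$. The expected count is thus at most $(CN^pt^d)^k$.

If at least $N/4$ indices $i$ occur in a good pair $(i,S)$, then greedy selection gives at least $(N/8)^k$ such sequences. By Markov's inequality, this has probability at most $(8CN^{p-1}t^d)^k\le2^{-k}$ for $c'$ small.

At the grid point of (3), fewer than $N/4$ indices satisfy $|x_i|<r$ for large $N$. So at least $N/2$ indices belong to no batch with $|x(S)|\le t$. Under any design, a batch contains on average at least $p/2$ of these indices. It therefore contains one with probability at least $1/2$. In that case $|g(S)|\ge t-pN^{-p}\ge t/2$.

*Proof of ii).* By (3), the empirical law of $(g_i)$ converges weakly to $\mu$. Draw $S$ from an optimal design and list its vectors in random order. Each of the $p$ marginals is that empirical law, so these joint laws are tight. If $V_N^\star(p)\to0$ along a subsequence, any limit point along it is a coupling of $p$ copies of $\mu$ with zero sum. ∎

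### A.3 Counting batches with a small sum

Consider $q$ independent samples of the same size $n$, with $N^{1/4}\le n\le N$. Each is i.i.d., with a density bounded by $C$ and supported in a set of diameter at most $C$. A *transversal* $T$ selects one point from each sample.

**Lemma 9.** *i) For bounded integrable $f\ge0$, w.o.p.*
$$\sum_Tf(x(T))\le C\big(n^q\|f\|_1+L^q\sup f\big).$$
*In particular, if $N^{-C}\le t\le1$, then w.o.p. every ball of radius $t$ contains $x(T)$ for at most $C(n^qt^d+L^q)$ transversals.*

*ii) Let $q\ge2$, $t\le1$ and $D=n^qt^d\ge L^{q+1}$. Let $\Phi$ be a function of $q$ points, bounded by $C$, which vanishes unless their sum lies in a given ball of radius $t$. Then w.o.p. $\sum_T\Phi(T)=n^q\,\mathbb E\Phi+o(D)$.*

*Proof.* i) We use induction on $q$, the case $q=0$ being trivial. For a point $x_j$ of the last sample, let $F_j=\sum_{T'}f(x_j+x(T'))$, where $T'$ ranges over transversals of the other samples. By induction, w.o.p. every $F_j$ is at most
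$$B=C(n^{q-1}\|f\|_1+L^{q-1}\sup f).$$
Given the first $q-1$ samples, the variables $\min(F_j,B)$ are independent, and their means sum to at most $Cn^q\|f\|_1$. Bernstein's inequality and $L\le n$ give the bound. For the statement on balls, apply it to balls of radius $2t$ centered on a $t$-net.

ii) Condition on the first $q-1$ samples, and suppose that they satisfy the statement on balls. The sum then has $n$ independent terms, each bounded by
$$C(n^{q-1}t^d+L^{q-1})\le CDL^{-2}.$$
The means of their absolute values sum to at most $CD$. By Bernstein's inequality, w.o.p. the sum is within $CDL^{-1/2}$ of its conditional mean. That mean is $D$ times the average of a bounded function over the transversals $T'$. McDiarmid's inequality places it w.o.p. within $o(D)$ of its expectation. ∎

A *weighting* assigns a weight $w(S)\ge0$ to each batch of distinct indices. The *load* of $i$ is $\sum_{S\ni i}w(S)$, and the *cost* is $\sum_Sw(S)|x(S)|^2$. If all loads equal one, then $Q=pw/N$ is a design.

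The next lemma places a given family of points in nearly balanced batches, using partners from a random pool.

**Lemma 10.** *Consider $p-1\ge2$ samples as above, with density between $c$ and $C$ on a convex body $P$ and zero outside. Let $X$ be a deterministic family of at most $N$ points, with $-X$ contained in a fixed compact subset of $(p-1)\operatorname{int}P$. Let $r_y\in[0,1]$ for $y\in X$. Suppose that $t\to0$, that no ball of radius $t$ contains more than $\kappa\ge1$ points of $X$, and that*
$$D=n^{p-1}t^d\ge\kappa L^p .$$
*Then w.o.p. each $y\in X$ has at least $cD$ transversals $T$ with $|y+x(T)|\le t$. If each $y$ spreads a weight of at most $r_y$ evenly over the corresponding batches $\{y\}\cup T$, then every sample point receives a load of at most*
$$C\Big(n^{-1}\sum_{y\in X}r_y+L^{-2}\Big).$$
*The constants are unchanged if $P$ is translated by $v$ and $X$ by $-(p-1)v$.*

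*Proof.* The density of $x(T)$ is bounded below near $-X$, so the first claim follows from Lemma 9 ii).

For the second, condition on a sample point $x_j$ and set $f(u)=\sum_yr_y\mathbf 1\{|y+x_j+u|\le t\}$. The load of $j$ is at most $(C/D)\sum_{T'}f(x(T'))$, where $T'$ ranges over transversals of the other $p-2$ samples. We have $\|f\|_1\le Ct^d\sum_yr_y$ and $\sup f\le\kappa$. Lemma 9 i) gives the result. ∎

### A.4 A reservoir that absorbs errors in the loads

Let $p\ge3$, and let $K$ be a convex body with $-K\subset(p-1)\operatorname{int}K$. Put $c_K=\mathbf 1_K^{*p}(0)$, where $*$ denotes convolution. Each marginal of $\sigma_K$ has density
$$\nu(y)=\mathbf 1_K(y)\,\mathbf 1_K^{*(p-1)}(-y)/c_K,$$
which is continuous and positive on $K$. The law of two coordinates has, with respect to $\nu\otimes\nu$, the bounded density
$$k(y,y')=\frac{\mathbf 1_K^{*(p-2)}(-y-y')}{c_K\,\nu(y)\nu(y')}.$$
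Let $\mathbb B$ be the Euclidean unit ball. Define $k_t$ by the same formula, with $\mathbf 1_K^{*(p-2)}$ averaged over translations in $t\mathbb B$.

Take $p$ samples with density $\nu$ and size $n\asymp N$. Let $t\to0$ with $D=n^{p-1}t^d\ge L^p$. Give each transversal the weight
$$w(S)=\frac{\mathbf 1\{|x(S)|\le t\}}{c_K\,n^{p-1}\,|t\mathbb B|\,\prod_{i\in S}\nu(x_i)}.\tag{4}$$

**Lemma 11.** *The following hold w.o.p.*

*i) For a given bounded function $\varphi$ on $\mathbb B$, uniformly in $i$,*
$$\sum_{S\ni i}w(S)\,\varphi(x(S)/t)=|\mathbb B|^{-1}\int_{\mathbb B}\varphi+o(1).$$

*ii) Let $i$ and $j$ range over two different samples. The matrix $M_{ij}=\sum_{S\ni i,j}w(S)$ differs from the matrix $k_t(x_i,x_j)/n$ by $o(1)$ in operator norm.*

*Proof.* i) Given $x_i$, the expectation of the sum is
$$\frac1{c_K\nu(x_i)|\mathbb B|}\int_{\mathbb B}\varphi(u)\,\mathbf 1_K^{*(p-1)}(tu-x_i)\,du .$$
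The function $\mathbf 1_K^{*(p-1)}$ is uniformly continuous, so this has the stated limit. Lemma 9 ii) gives the concentration.

ii) Choose a third sample, condition on all the others, and write $\mathbb E'$ for the conditional expectation. Then $M=\sum_lM^{(l)}$, where $M^{(l)}$ collects the batches through the point $l$ of the third sample. These matrices are conditionally independent and have nonnegative entries.

By Lemma 9 i), on an event of overwhelming probability determined by the conditioning, all row and column sums of $M^{(l)}$ are at most $\Delta=CL^{-2}$, whatever the value of $x_l$. Hence $\|M^{(l)}\|\le\Delta$.

The entries of $\mathbb E'M$ are at most $C/n$. So the symmetric matrices $\sum_l\mathbb E'[M^{(l)}M^{(l)\top}]$ and $\sum_l\mathbb E'[M^{(l)\top}M^{(l)}]$ have row sums, and therefore norms, at most $C\Delta$. The matrix Bernstein inequality [19, Theorem 1.6] gives, conditionally,
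$$\mathbb P\big(\|M-\mathbb E'M\|>u\big)\le2n\exp\Big(-\frac{u^2}{C\Delta(1+u)}\Big).$$
Take $u=L^{-1/4}$.

Finally, $n(\mathbb E'M)_{ij}$ is the average of a bounded function over transversals of the remaining $p-3$ samples. Its mean given $x_i,x_j$ is $k_t(x_i,x_j)$. By McDiarmid's inequality, the difference is $o(1)$ uniformly in $i,j$, and it is zero if $p=3$. ∎

The weights (4) give loads $1+o(1)$. We now show that they can be corrected to give any nearby loads exactly, subject to one constraint on the barycenter.

**Lemma 12.** *Let $\mathcal R$ be the union of $p+1$ samples with density $\nu$, with $n$ and $t$ as above. There is $c_0>0$, depending only on $K$ and $p$, such that the following holds w.o.p. Every $b\in\mathbb R^{\mathcal R}$ with*
$$\max_i|b_i-1|\le c_0,\qquad\Big|\sum_ib_ix_i\Big|\le c_0nt$$
*is the load vector of a weighting supported on batches $S\subset\mathcal R$ with $|x(S)|\le t$.*

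*Proof.* For each choice of $p$ of the $p+1$ samples, use the weights (4) divided by $p$. Call the resulting weighting $w$. By Lemma 11, its loads are $b_i^0=1+o(1)$. Set $M_{ij}=\sum_{S\ni i,j}w(S)$ for $i\ne j$, and $M_{ii}=0$. For $u\in\mathbb R^{\mathcal R}$, define
$$\|u\|_q^q=n^{-1}\sum_i|u_i|^q,\qquad\mathcal E(u)=n^{-1}\sum_Sw(S)|u(S)| .$$
We shall prove that $\mathcal E$ controls the distance to linear functions, and then conclude by duality.

*Step 1: the limiting operator.* Let $\Omega$ consist of $p+1$ copies of $(K,\nu)$. On functions $\phi=(\phi_a)_{a\le p+1}$ on $\Omega$, define
$$(\mathsf A\phi)_a(y)=\frac{p-1}p\sum_{a'\ne a}\int k(y,y')\phi_{a'}(y')\,\nu(dy').$$
This operator is compact and self-adjoint on $L^2(\Omega)$, and bounded from $L^1$ to $L^\infty$. Expanding the squares gives
$$\langle\phi,(I+\mathsf A)\phi\rangle=\frac1p\sum_{|J|=p}\int\Big(\sum_{a\in J}\phi_a(y_a)\Big)^2d\sigma_K ,$$
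where $J$ ranges over subsets of $\{1,\dots,p+1\}$.

Suppose that this form vanishes. Every $y_1\in\operatorname{int}K$ belongs to a zero-sum configuration of interior points, obtained by taking the other points equal to $-y_1/(p-1)$. Near this configuration,
$$\phi_1(-y_2-\dots-y_p)+\phi_2(y_2)+\dots+\phi_p(y_p)=0\quad\text{a.e.}$$
Differentiate in $y_2$ and $y_3$, in the sense of distributions. This gives $\nabla^2\phi_1=0$ on $\operatorname{int}K$. By symmetry, every $\phi_a$ is affine. The slopes must agree, and any $p$ of the $p+1$ constant terms sum to zero, so the constant terms vanish. The kernel of $I+\mathsf A$ therefore consists of the functions $\phi_a(y)=v\cdot y$, $v\in\mathbb R^d$.

By compactness, $I+\mathsf A$ is bounded below on the orthogonal complement of its kernel. For $u\in L^1$, put $h=(I+\mathsf A)u$. Then $u-h=-\mathsf Au$ is bounded, and $(I+\mathsf A)(u-h)=-\mathsf Ah$ has $L^2$ norm at most $C\|h\|_1$. Consequently
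$$\min_v\|u-v\cdot y\|_1\le C\|(I+\mathsf A)u\|_1 .\tag{5}$$

*Step 2: comparison with $M$.* The empirical law of each sample converges to $\nu$ in $W_2$ w.o.p. Optimal transport then gives a map $\iota:\Omega\to\mathcal R$ that sends the $a$-th copy of $K$ to the $a$-th sample, has fibers of measure $1/n$, and satisfies $\|x_{\iota(y)}-y\|_2=o(1)$.

Identify $u$ with $u\circ\iota$, and $M$ with the integral operator of kernel $nM_{\iota(y)\iota(y')}$. The functions $k_t$ are uniformly bounded. Outside a closed null set, $k$ is continuous and $k_t\to k$ locally uniformly. Hence $k_t(x_{\iota(y)},x_{\iota(y')})\to k(y,y')$ in $L^2$, and Lemma 11 ii) gives
$$\|M-\mathsf A\|_{2\to2}=o(1).\tag{6}$$
In particular, for all $H,H'\subset\mathcal R$,
$$\sum_{i\in H,\,j\in H'}M_{ij}\le C|H||H'|/n+o(1)\sqrt{|H||H'|}.\tag{7}$$

*Step 3: the largest coordinates.* We use the ordering argument of [3] for expander graphs. Fix a small $\tau>0$. Given $u$, number the points so that $|u_1|\ge|u_2|\ge\cdots$, and let $H=\{1,\dots,\lceil\tau n\rceil\}$. If $S$ meets $H$ and $i$ is its smallest index, then
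$$|u(S)|\ge\sum_{j\in S\cap H}|u_j|-2\sum_{j\in S\setminus\{i\}}|u_j| .$$
Multiply by $w(S)$ and sum. With $e_j=\sum_{i\in H,\,i<j}M_{ij}$, this gives
$$(1-o(1))\|u\mathbf 1_H\|_1\le\mathcal E(u)+\frac2n\sum_je_j|u_j| .$$
By (7), $\sum_{j\le l}e_j\le(C\tau+o(1))\,l$ for every $l$. Since $|u_j|$ is nonincreasing, summation by parts yields
$$\|u\mathbf 1_H\|_1\le2\mathcal E(u)+(C\tau+o(1))\|u\|_1 .\tag{8}$$

Outside $H$ we have $|u_j|\le\|u\|_1/\tau$. Both $M$ and $\mathsf A$ are bounded on $L^1$, so (6) gives
$$\|(M-\mathsf A)u\|_1\le C\|u\mathbf 1_H\|_1+o(1)\|u\|_1 .$$
Also $b_i^0u_i+(Mu)_i=\sum_{S\ni i}w(S)u(S)$, so $\|(I+M)u\|_1\le p\,\mathcal E(u)+o(1)\|u\|_1$.

The minimizer in (5) satisfies $|v|\le C\|u\|_1$. Replacing $y$ by $x_{\iota(y)}$ there costs only $o(1)\|u\|_1$. Combining these estimates with (5) and (8), and fixing $\tau$ small, we obtain for large $N$ and all $u$
$$\min_v\|u-v\cdot x\|_1\le C\mathcal E(u)+\tfrac12\|u\|_1 .\tag{9}$$

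*Step 4: the linear part.* Given $f\in\mathbb R^{\mathcal R}$, write $f_i=u_i+v\cdot x_i$, with $v$ chosen to minimize $\|u\|_1$. By (9),
$$\|u\|_1\le C\mathcal E(u)\le C\mathcal E(f)+Ct|v| .$$
To bound $v$, use the identity
$$\frac1n\sum_Sw(S)f(S)\frac{x(S)}t=\frac1n\sum_iu_i\sum_{S\ni i}w(S)\frac{x(S)}t+t\Big[\frac1n\sum_Sw(S)\frac{x(S)x(S)^\top}{t^2}\Big]v .$$
The left side has norm at most $\mathcal E(f)$. By Lemma 11 i), the first term on the right has norm $o(1)\|u\|_1$, and the matrix in brackets converges to a positive multiple of the identity. Thus $t|v|\le C\mathcal E(f)+o(1)\|u\|_1$, and
$$\|u\|_1+t|v|\le C\mathcal E(f).\tag{10}$$

*Step 5: duality.* By Farkas' lemma, it suffices to show that $\sum_ib_if_i\ge0$ whenever $f(S)\ge0$ on the support of $w$. For such $f$, we have $n^{-1}\sum_ib_i^0f_i=\mathcal E(f)$. By Lemma 11 i), $\sum_ib_i^0x_i=\sum_Sw(S)x(S)=o(nt)$. Hence
$$n^{-1}\sum_ib_if_i\ge\mathcal E(f)-(c_0+o(1))(\|u\|_1+t|v|).$$
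By (10), this is nonnegative if $c_0$ is small enough. ∎

### A.5 Proof of Theorem 2

The lower bounds follow from Theorem 1. For the upper bounds, set
$$\varepsilon=(L^{p+2}/N^{p-1})^{1/d}.$$
We set aside a reservoir and cover most other points using the zero-sum coupling. We cover the remaining points with Lemma 10, and finish with Lemma 12.

*Step 1: cells for the tails.* This step is needed only in case (b). Fix $0<\delta<1/(10d)$. By the tail assumption, Borel–Cantelli and (3), we may restrict attention to samples with $\max_i\|x_i\|_*^\alpha\le(1+\delta/2)\log N$.

For $\omega\in\mathbb Z^d$, define
$$\Gamma_\omega=\omega+[-\tfrac12,\tfrac12)^d,\qquad P_\omega=-\frac{\omega+[-1,1]^d}{p-1},$$
$$\bar q_\omega=e^{-(1-\delta)\|\omega\|_*^\alpha},\qquad q_\omega=e^{-(1+\delta)\|\omega\|_*^\alpha/(p-1)} .$$
Then $\bar q_\omega/q_\omega\le e^{-\|\omega\|_*^\alpha/3}$. If $R$ and $N$ are large, the following hold whenever $\|\omega\|_*>R$:

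- $\rho_N\le\bar q_\omega$ on $\Gamma_\omega$, and $\rho_N\ge q_\omega$ on $P_\omega$;
- every point of $P_\omega$ has a smaller $\|\cdot\|_*$-norm than every point of $\Gamma_\omega$.

We also require $C_1e^{-R^\alpha/3}\le1/3$, where $C_1=C_1(p,d)$ appears in Step 4.

Call $\omega$ *far* if $\|\omega\|_*>R$ and $\|\omega\|_*^\alpha\le(1+\delta)\log N$. Call a point *central* if it lies in a cell with $\|\omega\|_*\le R$. Every $x_i$ is central or lies in a far cell. Let $K$ be a centered ball of $\|\cdot\|_*$ containing the central cells.

In case (a), all points are called central, there are no far cells, and $K$ is given by H4.

*Step 2: decomposition of the density.* By H4 and lower semicontinuity, there is $a_0>0$ with two properties. First, $a_0\nu\le\rho_N/2$ for large $N$. Second, there is a nonnegative measure $\sigma'$ on zero-sum tuples whose marginals all equal $\rho'=\rho-a_0\nu$.

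We next fix $\zeta>0$ and then $\zeta'>0$, both small, as specified in Steps 4 and 5. Let $\nu_h=h^{-d}\nu(\cdot/h)$. We claim that there are $h>0$, finitely many zero-sum tuples $(y_1^l,\dots,y_p^l)$, $l\ge1$, and masses $a_l>0$ such that, for large $N$,
$$\sum_{l\ge1}\sum_{j=1}^p\frac{a_l}p\,\nu_h(\cdot-y_j^l)\le\rho_N-a_0\nu,\qquad\sum_{l\ge1}a_l\ge1-a_0-\zeta' .\tag{11}$$

The function $\rho'$ is lower semicontinuous. So there is a continuous, compactly supported $\psi\ge0$ with $\psi<\rho'$ on its support and $\int(\rho'-\psi)\le\zeta'/p$. By joint lower semicontinuity, $\rho_N-a_0\nu-\psi$ is bounded below by a positive constant on a fixed neighborhood of that support, for large $N$.

Multiply $\sigma'$ by $\prod_j(\psi/\rho')(y_j)$. The resulting measure has marginals at most $\psi$ and mass at least $1-a_0-\zeta'$. Move it to a grid in the space of zero-sum tuples, displacing each coordinate by at most $h'$. This defines the tuples $y^l$ and the masses $a_l$. The left side of the first inequality in (11), at a point $y$, is at most
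$$\int\psi(y')\sup_{|u|\le h'}\nu_h(y-y'+u)\,dy' .$$
Take $h$ small, and then $h'$ small. This function is then uniformly close to $\psi$ and vanishes outside the chosen neighborhood. This proves (11).

We can now write $\rho_N$ as a sum of nonnegative components:

- $p+1$ *reservoir* components, each equal to $a_0\nu/(p+1)$;
- the *bulk* components $(1-\zeta)(a_l/p)\nu_h(\cdot-y_j^l)$;
- for each far $\omega$, $p-1$ *pool* components, each equal to $\zeta q_\omega\mathbf 1_{P_\omega}/(2\cdot3^d(p-1))$;
- a remainder.

The remainder is nonnegative because a point lies in at most $3^d$ of the sets $P_\omega$, so the pools sum to at most $\zeta\rho_N/2\le\zeta(\rho_N-a_0\nu)$.

Using auxiliary randomness, label each $x_i$ by the component that generated it. Given the labels, the points are independent with the normalized component densities. A reservoir, bulk or pool component of mass $\varpi$ has w.o.p. at least $\lfloor(1-1/L)N\varpi\rfloor$ points. We take that many, in order of index, as its sample. Reservoir and bulk samples have size of order $N$. The pool samples of $\omega$ have size
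$$n_\omega\ge c(p,d)\,\zeta Nq_\omega\ge N^{1/3}.$$

*Step 3: the bulk.* For each $l$, translate and dilate its $p$ bulk samples so that they have density $\nu$. Apply (4) with $t=\varepsilon/h$. Since $\sum_jy_j^l=0$, the batches used satisfy $|x(S)|\le\varepsilon$. By Lemma 11, after multiplying the weights by $1-o(1)$, the loads lie in $[1-o(1),1]$. The cost is at most $N\varepsilon^2$.

Call every point outside the reservoir samples a *source*. Its missing load is at most $r_i$, where $r_i$ is a deterministic $o(1)$ on the bulk samples and $r_i=1$ elsewhere.

The pool and remainder components sum to $\zeta(\rho_N-a_0\nu)$ plus a nonnegative function of mass at most $\zeta'$. Only $o(N)$ points with a reservoir or bulk label were left out of their samples. Hence, for any fixed Borel set $\Gamma$, w.o.p.
$$\sum_{\text{sources in }\Gamma}r_i\le N\Big(\zeta\int_\Gamma\rho_N+\zeta'+o(1)\Big).\tag{12}$$
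Each application of Lemma 10 below is conditional on the labels and on all points outside the samples used as partners. The relevant sources and the numbers $r_i$ are then deterministic.

*Step 4: far sources.* Cover the sources in a far cell $\Gamma_\omega$ with the pool samples in $P_\omega$, at tolerance $t_\omega=(L^{p+2}/n_\omega^{p-1})^{1/d}$. Since
$$N\bar q_\omega t_\omega^d\le CL^{p+2}/n_\omega^{p-2}=o(1),$$
Bernstein's inequality and a net show that Lemma 10 applies w.o.p. with $\kappa=CL$.

We check that no pool point receives a load greater than one. The cell contains w.o.p. at most $2N\bar q_\omega+CL$ points. Together with (12), this bounds the load by each of
$$\frac{C_1\bar q_\omega}{\zeta q_\omega}+o(1)\qquad\text{and}\qquad\frac{C_1\bar q_\omega}{q_\omega}+\frac{C_1\zeta'}{\zeta q_\omega}+o(1).$$
The first bound is uniform in $\omega$, and the second holds for each fixed $\omega$. The constant $C_1$ depends only on $p$ and $d$, because the pools are uniform on translates of one cube.

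Given $\zeta$, the first bound is less than one for all but a fixed finite set of $\omega$. On that finite set, the second bound is less than one by the choice of $R$, provided $\zeta'$ is small enough.

Since $d\ge2$, we have $t_\omega^2\le C\varepsilon^2e^{(1+\delta)\|\omega\|_*^\alpha}$. One cell therefore costs at most
$$C(N\bar q_\omega+L)\,\varepsilon^2e^{(1+\delta)\|\omega\|_*^\alpha}\le CL\,N^{1+3\delta}\varepsilon^2 .$$
There are at most $L^C$ far cells.

*Step 5: central sources.* Cover the central sources with $p-1$ of the reservoir samples. To deal with the singularity of $\rho_N$ at $s$, put
$$r=(L^{p+1}/N^{p-2})^{1/(d-1)}$$
and split them into two classes.

For sources with $|x_i-s|>r$, use tolerance $\varepsilon$. By H3, w.o.p. we may take $\kappa\le C(Nr^{1-d}\varepsilon^d+L)\le CL$. Since $D\asymp L^{p+2}$, Lemma 10 applies. The cost is at most $N\varepsilon^2$. If the densities are uniformly bounded, the same argument covers all central sources, and no second class is needed.

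There are w.o.p. at most $C(Nr+L)$ sources with $|x_i-s|\le r$. Use tolerance $\max(r,\varepsilon)$ for them. Then $D\ge cL^{p+1}(Nr+L)$, so Lemma 10 applies again. The cost is at most
$$C(Nr+L)(r^2+\varepsilon^2)\le L^CN\varepsilon^2 .$$
The last inequality uses
$$\frac{3(p-2)}{d-1}\ge\frac{2(p-1)}d,\qquad\frac{2(p-2)}{d-1}\ge\frac{2(p-1)}d-1 .$$
The first of these holds when $p\ge4$, or when $p=3$ and $d\le4$. The second holds because $d\ge2$.

By (12), the load placed on any reservoir point is at most $C_2(\zeta+\zeta')/a_0+o(1)$, with $C_2$ independent of $\zeta$ and $\zeta'$. We choose $\zeta$, and then $\zeta'$, so that this is at most $c_0$.

*Step 6: conclusion.* Process the sources in decreasing order of $\|\cdot\|_*$-norm, or in any order in case (a). Each source spreads its currently missing load evenly over its batches from Step 4 or 5.

A source receives load as a partner only if it belongs to a pool sample, and then only from sources processed earlier. By Step 4, its missing load is nonnegative when its turn comes. We obtain a weighting $w'$ with load exactly one on all sources, and load $1-b_i\in[0,c_0]$ on each reservoir point $i$.

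The cost of $w'$ is at most $Nt_0^2$, where $t_0=L^C\varepsilon$ in case (a) and $t_0=N^{2\delta}\varepsilon$ in case (b). Whenever $|\sum_ix_i|\le N^{1-p}$, as in (3), the Cauchy–Schwarz inequality gives
$$\Big|\sum_{i\in\mathcal R}b_ix_i\Big|=\Big|\sum_{i=1}^Nx_i-\sum_Sw'(S)x(S)\Big|\le2Nt_0 .$$
Apply Lemma 12 with $t=Lt_0$, which tends to zero. It completes $w'$ to a weighting with all loads equal to one and cost at most $2NL^2t_0^2$.

By (3), the associated design satisfies $V(Q)\le CL^2t_0^2$. This proves the bound in case (a). Since $\delta$ is arbitrarily small, it also proves the bound in case (b). ∎

## B Proofs of Section 3.2

Translate so that $\theta^\star=0$. Write $G=\nabla U/N$ and $\xi=G_S(0)$, so that $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=V(Q)=:V$.

Let $\lambda_i=\lambda(z_i)+C/N$ bound both $\nabla G_i$ and its Lipschitz constant, and put $\lambda_S=p^{-1}\sum_{i\in S}\lambda_i$. Almost surely for large $N$, Jensen's inequality gives, for every design,
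$$\mathbb E_Q\lambda_S^2\le N^{-1}\sum_i\lambda_i^2\le\Lambda^2 .$$
Note that $m\le\Lambda$. Integration by parts and H2 give
$$\int|\theta|^2\,\pi(d\theta)\le d/(mN).\tag{13}$$

### B.1 Proofs of Lemma 3 and Theorem 4

Let $F_S(\theta)=\theta-\eta G_S(\theta)$. For $\eta\le\eta_0$,
$$\mathbb E|F_S(\theta)-F_S(\vartheta)|^2\le(1-2\eta m+\eta^2\Lambda^2)|\theta-\vartheta|^2\le(1-\eta m)|\theta-\vartheta|^2 .\tag{14}$$
Synchronous coupling and Banach's fixed point theorem prove Lemma 3. Taking $\vartheta=0$ in (14) also gives
$$\int|\theta|^2\,\pi^Q_{\rm FP}(d\theta)\le2d/(mN).\tag{15}$$

*Proof of i).* Run (1) and (2) with the same batches and the same Gaussian noise. Their difference $\Delta_k$ satisfies
$$\mathbb E|\Delta_{k+1}|^2\le(1-2\eta m+2\eta^2\Lambda^2)\mathbb E|\Delta_k|^2+2\eta^2V\le(1-\eta m)\mathbb E|\Delta_k|^2+2\eta^2V .$$
Hence $W^2\le2\eta V/m$.

For the converse, let $(X,Y)$ be an optimal coupling of $\pi^Q_{\rm SGLD}$ and $\pi^Q_{\rm FP}$. Let $(X',Y')$ be obtained from it by one synchronous step. Then
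$$X'-(Y'-\eta\xi)=F_S(X)-F_S(Y).$$
By (14) and stationarity, $\|Y'-\eta\xi\|_{L^2}\le\|Y\|_{L^2}+2W$. Squaring and using (15), we get
$$\eta^2V\le2\eta\,\mathbb E\langle Y',\xi\rangle+CWN^{-1/2}+4W^2 .$$

Stationarity also gives $\mathbb EG(Y)=0$. A Taylor expansion at $0$ then yields $m|\mathbb EY|\le\Lambda\,\mathbb E|Y|^2\le C/N$. Expanding $G_S$ in the same way gives $|\mathbb E[Y'\mid S]|\le C(1+\lambda_S)/N$. Therefore $|\mathbb E\langle Y',\xi\rangle|\le C\sqrt V/N$, and Young's inequality completes the proof of i).

*Proof of ii).* Couple (2) synchronously with LMC, which is (1) with $G$ in place of $G_S$. The gradient noise of (2) at $\theta$ has variance at most $\Lambda^2|\theta|^2$. With (15), this gives
$$W_2^2(\pi^Q_{\rm FP},\pi_{\rm LMC})\le2\eta\Lambda^2d/(m^2N).$$
By [6, Theorem 1], for an $m'$-strongly convex potential with $M'$-Lipschitz gradient and $\gamma\le2/(m'+M')$,
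$$W_2(\pi_{\rm LMC},\pi)\le1.65\,(M'/m')\sqrt{\gamma d}.$$
Apply this with $m'=mN$ and $M'=\Lambda N$. The upper bound follows from i) and the triangle inequality.

For the lower bound, let $X\sim\pi^Q_{\rm SGLD}$. Stationarity of its second moment gives
$$2\Lambda\,\mathbb E|X|^2\ge2\,\mathbb E\langle X,G(X)\rangle=\eta\,\mathbb E|G_S(X)|^2+\frac{2d}N\ge\eta\Big(\frac V2-\Lambda^2\,\mathbb E|X|^2\Big).$$
Thus $\mathbb E|X|^2\ge\eta V/(6\Lambda)$. Comparing with (13) concludes the proof. ∎

### B.2 Proof of Theorem 6

Let $R^2=\max_{k\le n}\mathbb E|\theta_k|^2$, which we may assume finite. By (1),
$$\frac\eta p\,|g(S_{k+1})|\le|\theta_{k+1}|+(1+\eta\lambda_{S_{k+1}})|\theta_k|+\sqrt{2\eta/N}\,|Z_{k+1}| .$$
Take expectations and average over $k<n$. The average of the laws of $S_1,\dots,S_n$ is a design. So Theorem 1 bounds the left side from below, and the Cauchy–Schwarz inequality bounds the right side from above:
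$$c\,\eta\,N^{-(p-1)/d}\le(2+\eta\Lambda)R+\sqrt{2\eta d/N}.$$
No independence is needed here. The result follows from (13). ∎

## C Proofs of Section 4

### C.1 Proof of Proposition 7

In each case $\rho$ is bounded below on $K$, so $\mu-a\nu\ge0$ for small $a>0$. It suffices to find a measure on zero-sum tuples with marginals $\mu-a\nu$, and to add $a\sigma_K$ to it.

*Proof of i).* The measure $\mu-a\nu$ is symmetric. Use the tuples $(y,-y,\dots,y,-y)$.

*Proof of ii).* The measure $\mu-a\nu$ is rotation invariant. Draw a radius from its radial law, and take the vertices of a uniformly rotated regular $p$-gon of that radius centered at the origin.

*Proof of iii).* We use the following result of Wang and Wang [22]. If a law has a monotone density on $[-r,r]$ and its mean has absolute value at most $r-2r/l$, then $l$ copies of it can be coupled so that their sum is constant.

Let $K=[-r,r]^d$, and choose $b>0$ with $b\operatorname{Unif}(K)\le\mu/3$. Put $l=\lfloor bp/d\rfloor$ and $k=p-dl$. For $a$ small,
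$$\frac{\mu-a\nu}{1-a}=\frac{dl}p\operatorname{Unif}(K)+\frac kp\,\mu',$$
where $\mu'$ is a centered probability measure. It is supported in a ball whose radius $R$ does not depend on $p$.

Such a measure is a mixture of centered laws with at most $d+1$ atoms [11, 24]. Draw one of these laws. Round $k$ times its weights to neighboring integers, without bias and with total $k$, by systematic sampling [21]. This gives $k$ points with average law $\mu'$. Their sum $Y$ satisfies $\mathbb EY=0$ and $|Y|\le(d+1)R$.

Given $Y$, add for each $j\le d$ a block of $l$ points, constructing their $d$ coordinates independently.

- Coordinate $j$ has density $u\mapsto(1-3Y_ju/(lr^2))/(2r)$ on $[-r,r]$, and sums to $-Y_j$ over the block.
- Each other coordinate is uniform on $[-r,r]$, and sums to zero over the block.

For large $p$ we have $l\ge3$ and $|Y_j|/l\le r/3$, so these blocks exist by the quoted result. The density is affine in $Y_j$ and $\mathbb EY=0$, so each added point is unconditionally uniform on $K$. The $p$ points sum to zero. A uniform permutation of them has the required marginals. ∎

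### C.2 Proof of Proposition 8

Assumptions H1 and H2 follow from Gaussian moments and the convergence of the empirical covariance matrix to $\Sigma$. Here $\theta_\infty$ is the true parameter.

Up to the fixed linear map $\Sigma^{1/2}/\sigma$, the score at $\theta$ is $X(X\cdot u-e)$, where $X$ and $e$ are independent standard Gaussians and $u=\Sigma^{1/2}(\theta-\theta_\infty)/\sigma$. Integrating over $r=X\cdot u-e$, its density at $y$ is
$$(2\pi)^{-(d+1)/2}\int_{\mathbb R}|r|^{-d}\exp\Big(-\frac{|y|^2}{2r^2}-\frac12\Big(r-\frac{y\cdot u}r\Big)^2\Big)dr=e^{y\cdot u}\,F\Big(\sqrt{|y|^2+(y\cdot u)^2}\Big).$$
Here $F(s)=c_d\,s^{-(d-1)/2}\,\mathrm K_{(d-1)/2}(s)$, where $\mathrm K$ is the modified Bessel function.

The function $F$ is positive and continuous on $(0,\infty)$. It is of order $s^{1-d}$ as $s\to0$, and equals $e^{-(1+o(1))s}$ as $s\to\infty$. This proves H3, and the tail condition of H4(b) with $\alpha=1$ and $\|y\|_*=\sigma|\Sigma^{-1/2}y|$. At $u=0$ the density is radial for this norm, so Proposition 7 ii) gives the mixability condition. ∎
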